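# A SHORT PROOF OF UNIQUENESS FOR HIERARCHICAL NORMALIZING FLOWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A hierarchical normalizing flow can represent one density through many choices of its layers. Anonymous (2027) proved that least kinetic energy singles out at most one choice once the distributions of the hidden fields are given. That theorem assumes analyticity, a regularity condition on optimal transport maps, and a displacement condition. We give a shorter proof, made of four calculus lemmas, that treats each layer separately and uses no optimal transport theory. Two decimators for the same field differ by a Gaussian-preserving map that keeps each point in a convex slab, and a minimizer is the inverse of a convex gradient along every slab, so any such map other than the identity raises the energy. The proof also shows that analyticity, the regularity condition, and the displacement condition for decimators are unnecessary.

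## 1 INTRODUCTION

Hierarchical flows describe a lattice field one scale at a time, with invertible maps in the role of renormalization steps (Li & Wang, 2018). Reading physics from these maps, or reusing them on a larger lattice, makes sense only if training determines them. The likelihood does not, because the latent variables can be rearranged in any way that preserves their prior.

A common remedy is to prefer the flow that moves its input least (Finlay et al., 2020; Onken et al., 2021; Morel et al., 2023). Anonymous (2027, Theorem 3) showed that this preference can determine an entire equivariant hierarchy. Their proof is an induction over the layers. It uses analyticity to sort the levels into two kinds, removes a sign ambiguity by comparing energies, and constructs competitors from optimal transport maps whose smoothness is assumed. Appendix A describes this and other earlier work, including the ideas we borrow.

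Most of these steps can be avoided. Every block map in the class is increasing on the line of constant cells, so there is no sign to remove and the layers decouple. Moreover, the minimizer is already a diffeomorphism, so we can perturb it directly and never need to construct an optimal transport map.

### 1.1 Contributions

**One argument for every decimator.** Convex slabs describe the freedom in a decimator at any level, whether or not its cells are independent. A first and a second variation then fix the decimator. Beyond standard calculus and integration, we use only Hadamard's global inverse function theorem.

**Fewer hypotheses.** Theorem 5 contains the original theorem and holds for $C^1$ block maps, with no regularity condition and no translation invariance. The displacement condition is needed only for the disentanglers of one of the two hierarchies.

## 2 Model

We recall the setting of Anonymous (2027).

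**Hierarchies.** Let $x_0$ be a random real field with density $p$ on the periodic $2^n\times2^n$ lattice. A *cell* is a $2\times2$ square. The *aligned* cells tile the lattice, and so do the *offset* cells, their translates by $(1,1)$. A *layer* applies one *block map*, a $C^1$ diffeomorphism of $\mathbb R^4$, to every cell of one tiling.

At level $\ell\le n-2$, a layer on the offset cells, the *disentangler*, turns $x_\ell$ into $h_\ell$. At the last level we set $h_{n-1}=x_{n-1}$. At every level a layer on the aligned cells, the *decimator*, acts on $h_\ell$. Put $e=\frac12(1,1,1,1)$. The output $w\in\mathbb R^4$ of each cell is split into its *coarse value* $e\cdot w$ and three orthonormal Haar coordinates in $e^\perp$. The coarse values form $x_{\ell+1}$, and the other coordinates form $z_\ell$.

**Kinetic energy.** Let $y$ be the input of a uniformly chosen cell of a layer with block map $T$. Write $\|\cdot\|$ for the $L^2$ norm of a random vector. The energy of the layer is $K(T)=\|T(y)-y\|^2$, and $\mathcal K$ is the average of these energies over the layers.

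**The class.** Let $\Gamma$ be the group of the sixteen matrices $\pm P$, where $P$ permutes the sites of a cell by a symmetry of the square. A block map $T$ is *equivariant* if it commutes with $\Gamma$, which includes being odd. It is *straight* if $(1-s)\,\mathrm{id}+sT$ is a $C^1$ diffeomorphism for every $s\in[0,1]$. By continuity in $s$, a straight map preserves orientation.

The class $\mathcal A$ consists of the hierarchies with equivariant straight block maps and finite $\mathcal K$ that are

- *exactly fitting*: $(z_0,\dots,z_{n-1},x_n)$ is standard normal;
- *normalized*: each site of $h_0,\dots,h_{n-2}$ and of $x_1,\dots,x_{n-1}$ has distribution $\mathcal N(0,1)$.

A *minimizer* is a hierarchy of least $\mathcal K$ in $\mathcal A$.

**Displacement condition.** A *symmetry of the input* of a disentangler $T$ is an equivariant block map $k$ whose layer on the offset cells preserves the distribution of $x_\ell$. The disentangler satisfies the *displacement condition* if $\|T(y)-y\|<\frac12\|k(y)-y\|$ for every such $k\ne\mathrm{id}$. The original condition is imposed on individual cells, and squaring and averaging gives this form.

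## 3 Slab rearrangements and uniqueness

We first isolate a single layer (Lemma 1) and determine how two decimators can differ (Lemma 2). We then show that any such difference costs a minimizer energy (Lemmas 3 and 4), which gives uniqueness (Theorem 5). Appendix B contains the proofs.

**Lemma 1 (Exchange).** *In $M\in\mathcal A$, replace one block map $T$ by an equivariant straight block map $S$ of finite energy. If the output field of that layer keeps its distribution, then the new hierarchy lies in $\mathcal A$ and all other layers keep their energies. In particular, $K(T)\le K(S)$ if $M$ is a minimizer.*

**The output of a decimator.** Fix $M\in\mathcal A$ and a level $\ell$ with $N$ aligned cells. Let $T$ be its decimator, let $G=T^{-1}$, and let $\gamma$ be the standard normal distribution on $\mathbb R^4$, with density $\varphi$.

By exact fit, $x_{\ell+1}$ is the image of the standard normal vector $(z_{\ell+1},\dots,z_{n-1},x_n)$ under an odd $C^1$ diffeomorphism. It is therefore independent of $z_\ell$, and its density $r$ relative to the standard normal distribution is continuous and even. So the output field of the decimator has distribution

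$$r(e\cdot w_1,\dots,e\cdot w_N)\;d\gamma(w_1)\cdots d\gamma(w_N).\tag{1}$$

Each coarse value is $\mathcal N(0,1)$, so each $w_i$ has distribution $\gamma$. Hence $K(T)=\int|w-G(w)|^2d\gamma$ and $G\in L^2(\gamma)$. For any $R$ that preserves $\gamma$, expanding the squares gives

$$K(R\circ T)-K(T)=-2\int G(w)\cdot\big(R(w)-w\big)\,d\gamma(w).\tag{2}$$

**Slabs.** Call an interval *flat* if $r$ stays constant whenever any one argument moves within that interval and the others are held at arbitrary values. Points are flat, as are closures of flat intervals and unions of flat intervals with a common point. The maximal flat intervals are thus closed and partition $\mathbb R$.

A *slab* is a set $\{w:e\cdot w\in I\}$ with $I$ a maximal flat interval. Its *direction space* is $e^\perp$ if $I$ is a point and $\mathbb R^4$ otherwise. Since $r$ is even, $\Gamma$ permutes the slabs.

A *slab rearrangement* is a $C^1$ diffeomorphism of $\mathbb R^4$ that preserves $\gamma$ and keeps every point in its slab. Applied to every cell, it preserves both factors of (1), and so preserves the output distribution. The next lemma is a converse.

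**Lemma 2 (Freedom in a decimator).** *If $M,M'\in\mathcal A$ give $h_\ell$ the same distribution, their decimators at level $\ell$ satisfy $T'=R\circ T$ for a slab rearrangement $R$.*

No energy comparison enters here. Minimality is used next, against small perturbations only.

**Lemma 3 (Convexity along slabs).** *If $M$ is a minimizer, then at every $w$ the form $(a,b)\mapsto a\cdot\nabla G(w)\,b$ is symmetric and positive semidefinite on the direction space of the slab containing $w$.*

Along each slab, then, the tangential part of $G$ is the gradient of a convex function. Slabs are convex, so this local fact controls large rearrangements as well.

**Lemma 4 (Strict optimality).** *If $M$ is a minimizer and $R$ is an orientation-preserving slab rearrangement with $K(R\circ T)\le K(T)$, then $R=\mathrm{id}$.*

**Theorem 5 (Uniqueness).** *Let $M$ and $M'$ be minimizers that give each of $h_0,\dots,h_{n-2}$ the same distribution. Then they have the same decimators. If the disentanglers of $M$ satisfy the displacement condition, then $M=M'$.*

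Theorem 3 of Anonymous (2027) concerns the same class and concludes $M=M'$ under these hypotheses together with further ones, so it is a special case. Their Theorem D.20 is a variant that assumes minimality only within a subclass. Appendix B.5 shows that our proof covers it too.

## 4 DISCUSSION

The proof separates the roles of the assumptions. Exact fit, normalization and the shape of the block maps confine a decimator to slab rearrangements, and the energy selects one of these. Analyticity only restricts which slabs occur. A reader who keeps the original hypotheses and accepts Brenier's theorem can shorten the argument further, by replacing Appendices B.2 and B.3 with Appendix B.6.

**Limitations.** Like the original theorem, Theorem 5 assumes exact fit and equal hidden distributions, and it does not assert that a minimizer exists. We have not removed the displacement condition for disentanglers. Lemma 2 uses the order of the real line, so we do not treat the separate extension to vector-valued fields in Anonymous (2027, Proposition D.25).

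## AI USE STATEMENT

An AI system produced the arguments and the text. The proofs have not been checked with a proof assistant.

## A Related Work

**Uniqueness of hierarchical flows.** The only earlier proof we know is that of Anonymous (2027). Our Lemma 1 and our treatment of disentanglers are their arguments (Lemmas D.16 and D.17), proved again here. The intermediate value step in Lemma 2 descends from their use of connected level sets (Appendix D.4.3). What we add is the line of constant cells, the slabs, and the variational treatment of decimators.

**Variations of a transport cost.** The link between measure-preserving variations and gradients goes back to Brenier (1991) and underlies the algorithm of Angenent et al. (2003). Morel et al. (2023) lower the cost of a trained flow by composing it with Gaussian-preserving flows. Closest to Lemmas 3 and 4 is Delanoë (2012), who shows on compact manifolds that a locally minimizing diffeomorphism has a potential with nonnegative $c$-Hessian, and derives uniqueness under conditions on the cost. We adapt this strategy to equivariant straight maps and to slabs, where the Hessian may be degenerate.

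**Classical devices.** The oscillating test functions in Lemma 3 are those used for the Legendre–Hadamard condition. Deducing optimality from a convex potential follows Knott & Smith (1984), and the truncation in Lemma 4 is standard in ergodic theory. The conditional transport maps in Appendix B.6 are studied by Carlier et al. (2016).

## B Proofs for Section 3

### B.1 Exchange and freedom in a decimator

*Proof of Lemma 1.* Let the layer belong to level $\ell$. In $M$, the field $x_\ell$ is a function of $(z_\ell,\dots,z_{n-1},x_n)$, so it is independent of $(z_0,\dots,z_{\ell-1})$. The replacement changes neither $x_\ell$ nor these earlier variables. The new output is a function of $x_\ell$, so it is still independent of them, and it has the old distribution. All later variables are unchanged functions of that output. Exact fit, normalization and the other energies are therefore preserved. □

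*Proof of Lemma 2.* Let $R=T'\circ G$, and let $r'$ be the function in (1) for $M'$. Applied to every cell, $R$ carries the output distribution of $M$ to that of $M'$. Looking at one cell shows that $R$ preserves $\gamma$. Comparing the continuous densities relative to $\gamma^{\otimes N}$ then gives, at every point,

$$r'\big(e\cdot R(w_1),\dots,e\cdot R(w_N)\big)=r(e\cdot w_1,\dots,e\cdot w_N).\tag{B.1}$$

The line $\mathbb Re$ is the set of points fixed by all the permutations $P$, so $T$ and $T^{-1}$ map it to itself. Thus $T(ce)=\alpha(c)e$ for a bijection $\alpha$ of $\mathbb R$. Straightness requires $1-s+s\dot\alpha(c)\ne0$ for all $s\in[0,1]$, so $\dot\alpha>0$. The same holds for $T'$. Hence $R(ce)=f(c)e$ for an increasing homeomorphism $f$ of $\mathbb R$.

Put $\tau(w)=f^{-1}(e\cdot R(w))$, so that $\tau(ce)=c$. Replacing each $w_i$ by $\tau(w_i)e$ leaves the left side of (B.1) unchanged. Therefore

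$$r\big(\tau(w_1),\dots,\tau(w_N)\big)=r(e\cdot w_1,\dots,e\cdot w_N).$$

Given $w$, let any one $w_i$ run along the segment from $w$ to $(e\cdot w)e$, and hold the others at arbitrary points of $\mathbb Re$. The right side stays constant, while $\tau(w_i)$ takes every value between $\tau(w)$ and $e\cdot w$. So $\tau(w)$ and $e\cdot w$ always lie in the same maximal flat interval.

If $\beta$ is a finite right endpoint of a maximal flat interval, it follows that

$$\{e\cdot w\le\beta\}=\{\tau(w)\le\beta\}=\{e\cdot R(w)\le f(\beta)\}.$$

Both $e\cdot w$ and $e\cdot R(w)$ are $\mathcal N(0,1)$ under $\gamma$, so $f(\beta)=\beta$. Reversing the inequalities gives the same for left endpoints. Thus $f$ maps each maximal flat interval to itself, and $e\cdot R(w)=f(\tau(w))$ lies in the one containing $e\cdot w$. □

### B.2 Convexity along slabs

We use Hadamard's theorem: a proper $C^1$ map of $\mathbb R^d$ to itself whose Jacobian determinant never vanishes is a diffeomorphism (Gordon, 1972).

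*Proof of Lemma 3.* Let $(\Omega,V)$ be either $(\mathbb R^4,e^\perp)$, or the interior of a slab of positive width together with $V=\mathbb R^4$. By continuity, it suffices to prove symmetry and positive semidefiniteness on $V$ at a dense set of points of $\Omega$. Points with trivial stabilizer in $\Gamma$ are dense, so we may work in a small open ball $B\subset\Omega$ whose sixteen images under $\Gamma$ are disjoint.

*The perturbation.* For orthonormal $a,b\in V$ and $\psi\in C_c^\infty(B)$, set

$$v=\frac{(\partial_b\psi)\,a-(\partial_a\psi)\,b}{\varphi}\quad\text{on }B.$$

Extend $v$ to the images of $B$ by $v(gw)=g\,v(w)$ for $g\in\Gamma$, and by zero elsewhere. Its flow $\Phi_t$ is equivariant, and it preserves $\gamma$ because $\operatorname{div}(\varphi v)=0$. It also keeps points in their slabs: either $v\perp e$, or each ball $gB$ lies in one slab.

The map $(1-s)\,\mathrm{id}+s\,\Phi_t\circ T$ agrees with the diffeomorphism $(1-s)\,\mathrm{id}+sT$ outside a fixed compact set. It is therefore proper, and for small $|t|$ its Jacobian determinant vanishes nowhere, for all $s\in[0,1]$ at once. By Hadamard's theorem $\Phi_t\circ T$ is straight. Lemma 1 and (2) now show that

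$$J(t)=\int G(w)\cdot\big(\Phi_t(w)-w\big)\,d\gamma$$

has a local maximum at $t=0$.

*First variation.* The sixteen balls contribute equally, so integration by parts gives

$$0=J'(0)=\int G\cdot v\,d\gamma=16\int_B\psi\,\big(b\cdot\nabla G\,a-a\cdot\nabla G\,b\big)\,dw.$$

Since $\psi$ is arbitrary, the form is symmetric on $V$.

*Second variation.* From $\operatorname{div}(\varphi v)=0$ we have $\int v\cdot\nabla(G\cdot v)\,d\gamma=0$. Hence

$$0\ge J''(0)=\int G\cdot(\nabla v)v\,d\gamma=-16\int_B v\cdot\nabla G\,v\,d\gamma.$$

Take $\psi(w)=\lambda^{-1}\chi(w)\sin(\lambda\,b\cdot w+\vartheta)$ with $\chi\in C_c^\infty(B)$. Then $\varphi v=\chi\cos(\lambda\,b\cdot w+\vartheta)\,a+O(1/\lambda)$ uniformly on $B$. Adding the inequalities for $\vartheta=0$ and $\vartheta=\pi/2$, and letting $\lambda\to\infty$, gives

$$\int_B\frac{\chi^2}{\varphi}\;a\cdot\nabla G\,a\;dw\ge0.$$

So $a\cdot\nabla G\,a\ge0$ on $B$. As $\dim V\ge2$, the vector $a$ can be any unit vector of $V$. □

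### B.3 Strict optimality

*Proof of Lemma 4.* Let $u(w)$ be the line integral of $G$ along the polygonal path $0\to(e\cdot w)e\to w$. A slab is convex and contains $(e\cdot w)e$ whenever it contains $w$. By the symmetry in Lemma 3, line integrals of $G$ within a slab depend only on their endpoints. So $u(R(w))-u(w)$ is the integral of $G$ along the segment from $w$ to $R(w)$. With $\delta=R(w)-w$, Taylor's formula gives

$$u(R(w))-u(w)=G(w)\cdot\delta+Q(w),\qquad Q(w)=\int_0^1(1-s)\,\delta\cdot\nabla G(w+s\delta)\,\delta\,ds.\tag{B.2}$$

The function $Q$ is continuous, and its integrand is nonnegative by Lemma 3.

*The excess energy.* The left side of (B.2) has $\gamma$-integral zero. To see this, let $u_m$ be $u$ truncated to $[-m,m]$. Since $R$ preserves $\gamma$, the positive and negative parts of $u_m\circ R-u_m$ have equal integrals. As $m\to\infty$ they increase to the positive and negative parts of $u\circ R-u$. The latter is integrable, because $Q\ge0$ and $G\cdot\delta\in L^1(\gamma)$, so monotone convergence proves the claim. Combining (B.2) with (2) gives

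$$K(R\circ T)-K(T)=2\int Q\,d\gamma.$$

The hypothesis forces $Q\equiv0$, so $\delta\cdot\nabla G(w+s\delta)\,\delta=0$ for all $w$ and all $s\in[0,1]$. The Cauchy–Schwarz inequality for semidefinite forms then gives $a\cdot\nabla G(w+s\delta)\,\delta=0$ for every $a\in e^\perp$. Integrating in $s$, we find that $G(R(w))-G(w)\in\mathbb Re$.

*The remaining direction.* The map $k=G\circ R\circ T$ thus has the form $k(y)=y+\eta(y)e$. It preserves the image $\mu$ of $\gamma$ under $G$, which has a positive density. Since $1+\partial_e\eta=\det\nabla k>0$, it is increasing on every line parallel to $e$, and so $\eta(k(y))$ has the same sign as $\eta(y)$. The bounded function

$$\theta(y)=\operatorname{sgn}\eta(y)\,\arctan(e\cdot y)$$

therefore satisfies $\theta\circ k\ge\theta$, strictly wherever $\eta\ne0$. Both sides have the same $\mu$-integral and $\eta$ is continuous, so $\eta\equiv0$. Hence $R=\mathrm{id}$. □

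### B.4 Uniqueness

*Proof of Theorem 5.* For each $\ell\le n-2$, Lemma 2 shows that the decimator outputs, and hence $x_{\ell+1}$, have the same distribution in $M$ and $M'$. In particular so does $h_{n-1}=x_{n-1}$, and Lemma 2 applies at the last level too. Every layer therefore has the same input distribution and the same output distribution in the two hierarchies. Applying Lemma 1 in both directions gives $K(T')=K(T)$ for every pair of corresponding block maps.

*Decimators.* Here $T'=R\circ T$ for a slab rearrangement $R$, which preserves orientation because $T$ and $T'$ do. Lemma 4 gives $T'=T$.

*Disentanglers.* Here $k=T^{-1}\circ T'$ is a symmetry of the input, so $k(y)$ is distributed as $y$. Since $T\circ k=T'$,

$$\|k(y)-y\|\le\|k(y)-T(k(y))\|+\|T'(y)-y\|=2\,\|T(y)-y\|.$$

The displacement condition forces $k=\mathrm{id}$. □

### B.5 Minimality within the original subclass

Theorem D.20 of Anonymous (2027) assumes minimality only over a subclass $\mathcal H\subset\mathcal A$, defined by two requirements. We check that every competitor used above stays in $\mathcal H$.

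The first requirement concerns the densities of the fields $h_\ell$, which none of our replacements changes. The second concerns each decimator alone. For $\zeta\in e^\perp$, let $F_c(\zeta)$ be the projection of $G(ce+\zeta)$ onto $e^\perp$. The requirement is that, for each coarse value $c$, the vector $F_c(\zeta)$ have a density when $\zeta$ is standard normal. Exchanging block maps between $M$ and $M'$ clearly preserves it.

By Sard's theorem and the inverse function theorem, $F_c(\zeta)$ has a density exactly when $\Delta(ce+\zeta):=\det\nabla F_c(\zeta)$ is nonzero for almost every $\zeta$. The set $\{\Delta\ne0\}$ is thus open, dense and $\Gamma$-invariant, and in Lemma 3 we may take the closure of $B$ inside it. For small $|t|$, replacing $G$ by $G\circ\Phi_t^{-1}$ then leaves the zero set of $\Delta$ unchanged. So the perturbed hierarchies lie in $\mathcal H$, and Theorem 5 holds for minimizers over $\mathcal H$.

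### B.6 An optional shortcut under the original hypotheses

Suppose the minimizer $M$ is real-analytic and satisfies the regularity condition of Anonymous (2027). Lemma 4 then also follows from their choice of competitor and Brenier's theorem (Brenier, 1991; Villani, 2003). That theorem states that two distributions with finite second moments, the first absolutely continuous, have a unique optimal coupling for the quadratic cost, given by the gradient of a convex function.

Now $r$ is analytic, so a flat interval of positive length makes it constant. Let $\mu$ be the distribution of a cell's input $y$. There are two cases.

- If $r$ is constant, the cells are independent and the only slab is $\mathbb R^4$. Regularity says that the optimal map $S$ from $\mu$ to $\gamma$ is a $C^1$ diffeomorphism. It is straight, because for $s<1$ the map $(1-s)\,\mathrm{id}+sS$ is the gradient of a strongly convex $C^2$ function.
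- Otherwise the slabs are hyperplanes and the cells are dependent. Let $\rho$ be the density of $h_\ell$. For some cell and two values $\omega,\omega'$ of the remaining field, the analytic function $y\mapsto\rho(y,\omega)/\rho(y,\omega')$ is nonconstant, hence constant on no open set. The level is then *separating* in their terminology. Regularity says that the $e^\perp$ component of $y$ has a density given $e\cdot T(y)$, and it supplies a straight $S$ that keeps this coarse value and transports that conditional distribution optimally to the standard normal on $e^\perp$.

By Brenier's theorem, applied conditionally in the second case, $S$ is the unique map of least energy among the maps $R\circ T$ with $R$ a slab rearrangement. Conjugation by $\Gamma$ preserves this family and the energy, so $S$ is equivariant. Lemma 1 gives $T=S$, which proves Lemma 4 under these hypotheses.

## C Summary of the two proofs

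Table C.1: The steps of the original proof and their replacements.

| Step | Anonymous (2027) | This paper |
|---|---|---|
| Distribution of a decimator's cells | Inductions over levels (Lemmas D.1, D.2) | Equation (1) |
| Coarse value | Sufficiency and an analytic dichotomy (Lemmas D.13, D.14, Theorem D.12) | Lemma 2 |
| Sign of the coarse value | Displacement condition (Proposition D.15(b)) | Automatic, by the line $\mathbb Re$ |
| Rest of the decimator | Brenier's theorem and regularity (Lemmas D.3, D.18, D.19, Proposition D.15(c), (d)) | Lemmas 3 and 4 |
| Disentanglers | Exchange and triangle inequality (Lemmas D.16, D.17) | The same |
| Assembly | Induction over layers, with three cases | Each layer separately |
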